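\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\begin{document}
\title{Quasi-Convexity Relative to a Reference Function:\\ Exact First-Order Conditions and Sharp Converse Theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dey and Reich proved that the first-order condition for $\rho$-weak quasi-convexity implies weak quasi-convexity with modulus $3\rho/2$, and asked whether the modulus $\rho$ can be recovered. We show that it can. This is a special case of a theorem in which the quadratic error term is replaced by the Jensen gap of an arbitrary continuous reference function. The reference function need not be convex, concave or differentiable, so the error may change sign along a segment. The first-order condition, stated with Dini derivatives or with Fr\'echet subgradients, is nevertheless both necessary and sufficient. We also find the limits of this phenomenon. For lower semicontinuous functions no modulus can be recovered, and we obtain the optimal substitute. An $L$-weakly convex function with a $\rho$-weakly quasi-monotone gradient, where $L\geq\rho$, is shown to be weakly quasi-convex with the sharp modulus $2L/(1+\sqrt{2L/\rho-1})$. Finally, we characterize the smooth, positive, symmetric error bifunctions for which the converse holds without loss.
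\end{abstract}

\section{Introduction}

\subsection{Background and motivation}
The theorem of Arrow and Enthoven \cite{AE} allows one to verify quasi-convexity by inspecting gradients. It is natural to ask how much of it survives when an error term is added. For a function $f$ on a convex set and a real number $\rho$, consider the inequality
\begin{equation}\label{eq:wqc}
f(x+\lambda(y-x))\leq\max\{f(x),f(y)\}+\frac{\rho}{2}\lambda(1-\lambda)\|y-x\|^2,\qquad \lambda\in[0,1],
\end{equation}
and the first-order condition
\begin{equation}\label{eq:foc}
f(y)\leq f(x)\ \Longrightarrow\ \langle\nabla f(x),y-x\rangle\leq\frac{\rho}{2}\|y-x\|^2 ,
\end{equation}
both required for all $x$ and $y$. Differentiation shows that \eqref{eq:wqc} implies \eqref{eq:foc}. The difficulty lies in the converse.

For $\rho<0$, inequality \eqref{eq:wqc} is strong quasi-convexity in the sense of Polyak \cite{Pol}. A converse with half of the modulus appears in \cite{VNC}, and a corrected proof, together with a nonsmooth version, was given in \cite{HL}. The full modulus was recovered by Bao and Nam \cite{BN} for differentiable functions, and by Matos Ascona et al.\ \cite{MHSL} for functions that are continuous on segments. Both proofs use the fact that, when $\rho<0$, the restriction of $f$ to a segment first decreases and then increases.

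For $\rho>0$, functions satisfying \eqref{eq:wqc} are called \emph{$\rho$-weakly quasi-convex} by Dey and Reich \cite{DR}; more general error terms are studied in \cite{AL}. Such functions may oscillate. Dey and Reich proved that \eqref{eq:foc} implies \eqref{eq:wqc} with $3\rho/2$ in place of $\rho$ \cite[Proposition 3.2]{DR}, and obtained the same modulus from a derivative-free condition \cite[Theorem 3.4]{DR}. They asked whether $3\rho/2$ can be lowered to $\rho$ \cite[Remark 3.5]{DR}. We are not aware of any improvement of their constant. They also showed that weak quasi-monotonicity of the gradient yields neither the modulus $\rho$ nor the modulus $3\rho/2$.

Our starting point is that, in a Euclidean space, the error terms in \eqref{eq:wqc} and \eqref{eq:foc} are the Jensen gap and the Bregman distance of one function, namely $\varphi=\frac\rho2\|\cdot\|^2$. The idea of measuring curvature against a convex reference function is familiar from \cite{BBT,LFN}. We show that the converse holds without loss for \emph{every} continuous reference function $\varphi$. Thus neither the quadratic form of the error nor its sign plays any role.

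\subsection{Our contributions}
\begin{enumerate}
\item Our main result is Theorem \ref{thm:main}. For any two functions $f$ and $\varphi$ that are continuous on segments, it gives a necessary and sufficient first-order condition for $f$ to be quasi-convex up to the Jensen gap of $\varphi$. In Asplund spaces the condition can be stated with Fr\'echet subgradients of continuous functions, with no Lipschitz assumption. The error term is optimal for every $\varphi$ and every triple of collinear points.

\item We deduce that $3\rho/2$ can be replaced by $\rho$ in both \cite[Proposition 3.2]{DR} and \cite[Theorem 3.4]{DR}, in every normed space (Corollary \ref{cor:rho}). This answers the question of Dey and Reich.

\item We show that for lower semicontinuous functions the first-order condition yields no modulus at all, and we find the optimal inequality that it does yield (Theorem \ref{thm:lsc}). At midpoints, the sharp loss is then exactly $3/2$.

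\item We prove a converse to the weak quasi-monotonicity of the gradient \cite[Lemma 3.2]{DR} for weakly convex functions, with the best possible modulus (Theorem \ref{thm:mono}).

\item Among the smooth, positive, symmetric error bifunctions, we identify those for which the converse holds without loss (Theorem \ref{thm:bif}). For the error $\|y-x\|^p$, $p\geq1$, the sharp loss is the factor $\max\{1,2/p\}$.
\end{enumerate}

\subsection{Notations}
Throughout, $X$ is a real normed space with dual $X^*$, and $C\subset X$ is nonempty and convex. The segment joining $x$ and $y$ is $[x,y]$. When $x$ and $y$ are clear from the context, we write $z_\lambda=x+\lambda(y-x)$. A function is \emph{continuous (lower semicontinuous) on segments} if its restriction to each segment in $C$ is so. We put $L(f,h)=\{x\in C\mid f(x)\leq h\}$ and $\beta^+=\max\{\beta,0\}$.

\subsection{The organization of this paper}
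Section \ref{sec:2} contains two tools from nonsmooth analysis. In Section \ref{sec:3} we prove the main theorem and then treat semicontinuous functions and weak quasi-monotonicity. Section \ref{sec:4} deals with error bifunctions, and Section \ref{sec:5} with proximal subproblems. Section \ref{sec:6} concludes the paper.

\section{Preliminaries}\label{sec:2}

\begin{definition}
Let $F:C\to\mathbb R$ and $x\in C$, and suppose that $x+td\in C$ for small $t>0$. The lower and upper Dini derivatives of $F$ are
\[
D_-F(x;d)=\liminf_{t\downarrow0}\frac{F(x+td)-F(x)}{t},\qquad
D^+F(x;d)=\limsup_{t\downarrow0}\frac{F(x+td)-F(x)}{t}.
\]
If $C$ is open, the Fr\'echet subdifferential $\widehat\partial F(x)$ is the set of all $\xi\in X^*$ such that $F(y)\geq F(x)+\langle\xi,y-x\rangle+o(\|y-x\|)$ as $y\to x$.
\end{definition}

Both derivatives are positively homogeneous in $d$, and $\langle\xi,d\rangle\leq D_-F(x;d)$ for $\xi\in\widehat\partial F(x)$. The next lemma is classical.

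\begin{lemma}\label{lem:dini}
Let $w:[u,v]\to\mathbb R$ be lower semicontinuous, where $u<v$. If $D_-w(t;1)\leq0$ for all $t\in[u,v)$, then $w(v)\leq w(u)$. If $w$ is continuous, the hypothesis is needed only on $(u,v)$.
\end{lemma}

\begin{proof}
For $\varepsilon>0$, the set $\{t\mid w(t)\leq w(u)+\varepsilon(t-u)\}$ is closed and contains $u$. By the hypothesis, its largest element cannot be smaller than $v$. Let $\varepsilon\downarrow0$. For the last assertion, apply this on $[u',v]$ and let $u'\downarrow u$.
\end{proof}

We also need Zagrodny's approximate mean value theorem \cite{Zag}, in its form for Asplund spaces. These include all reflexive Banach spaces.

\begin{lemma}[{\cite[Theorem 3.49]{Mor}}]\label{lem:mvt}
Let $X$ be an Asplund space, and let $F:X\to(-\infty,+\infty]$ be lower semicontinuous and finite at two points $u\neq v$. Put $\tau=(F(v)-F(u))/\|v-u\|$. Then there exist $c\in[u,v)$, $x_k\to c$ and $\xi_k\in\widehat\partial F(x_k)$ such that
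\[
\liminf_{k\to\infty}\langle\xi_k,v-x_k\rangle\geq\tau\|v-c\|,\qquad
\liminf_{k\to\infty}\langle\xi_k,v-u\rangle\geq\tau\|v-u\|.
\]
\end{lemma}

Adding a nonnegative multiple of the second inequality to the first, we obtain
\begin{equation}\label{eq:mvt}
\liminf_{k\to\infty}\langle\xi_k,y-x_k\rangle\geq\tau\|y-c\|\qquad\text{whenever } v\in[u,y].
\end{equation}
The lemma applies to a continuous function on an open convex set $C$: redefine the function as $+\infty$ outside a closed neighborhood of $[u,v]$ contained in $C$.

\section{Quasi-convexity relative to a reference function}\label{sec:3}

\subsection{The definition and the one-dimensional case}

\begin{definition}\label{def:main}
Let $f,\varphi:C\to\mathbb R$. We say that $f$ is \emph{$\varphi$-quasi-convex} on $C$ if, for all $x,y\in C$ and $\lambda\in[0,1]$,
\begin{equation}\label{eq:def}
f(z_\lambda)\leq\max\{f(x),f(y)\}+\big[(1-\lambda)\varphi(x)+\lambda\varphi(y)-\varphi(z_\lambda)\big].
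\end{equation}
The expression in brackets is the \emph{Jensen gap} of $\varphi$. We always write $F=f+\varphi$.
\end{definition}

\begin{remark}\label{rem:basic}
In a Hilbert space, the choice $\varphi=\frac\rho2\|\cdot\|^2$ turns \eqref{eq:def} into \eqref{eq:wqc}. For any $\varphi$, convexity of $F$ implies \eqref{eq:def}, and the maximum of two $\varphi$-quasi-convex functions is $\varphi$-quasi-convex.
\end{remark}

We shall derive \eqref{eq:def} from the following two properties.
\begin{enumerate}
\item[(P1)] If $f(y)<f(x)$, then $D_-F(x;y-x)\leq\varphi(y)-\varphi(x)$.
\item[(P2)] The function $\varphi$ is convex on every segment on which $f$ is constant.
\end{enumerate}
These properties, as well as \eqref{eq:def}, are unchanged if we add a constant to $f$ or an affine function to $\varphi$. We use this freedom repeatedly to normalize.

In the rest of this subsection, $f$ and $\varphi$ are continuous functions on $[0,1]$. For $a<b$, we denote by $\ell_{a,b}$ the affine function that agrees with $\varphi$ at $a$ and $b$. We begin by integrating the first-order inequality.

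\begin{lemma}\label{lem:int}
Let $u,y\in[0,1]$ be distinct and let $v=u+\theta(y-u)$, where $0<\theta<1$. Suppose that $f(t)\leq h$ and $D_-F(t;y-t)\leq\varphi(y)-\varphi(t)$ for all $t$ strictly between $u$ and $v$. Then
\[
F(v)\leq(1-\theta)F(u)+\theta\big(\varphi(y)+h\big).
\]
\end{lemma}

\begin{proof}
By reflection we may assume that $u<v<y$. Put $w(t)=(F(t)-\varphi(y)-h)/(y-t)$. For $t\in(u,v)$,
\[
D_-w(t;1)=\frac{D_-F(t;y-t)+F(t)-\varphi(y)-h}{(y-t)^2}\leq\frac{f(t)-h}{(y-t)^2}\leq0 .
\]
Lemma \ref{lem:dini} gives $w(v)\leq w(u)$. Since $y-v=(1-\theta)(y-u)$, this is the assertion.
\end{proof}

The next lemma replaces any sign assumption on the Jensen gap. It says that the gap is automatically nonnegative whenever the middle one of the three values of $f$ is the largest.

\begin{lemma}\label{lem:contact}
Assume \textup{(P1)} and \textup{(P2)}. If $a<z<b$ and $\max\{f(a),f(b)\}\leq f(z)$, then $\varphi(z)\leq\ell_{a,b}(z)$.
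\end{lemma}

\begin{proof}
Normalize so that $\varphi(a)=\varphi(b)=0$ and $f(z)=0$, and suppose that $\varphi(z)>0$.

\textbf{Case-I:} $\max\{f(a),f(b)\}<f(z)$. Choose a compact interval $J\subset(a,b)$ with $z$ in its interior, on which $\varphi>0$ and $f>\max\{f(a),f(b)\}$. Applying (P1) with $y=b$ and with $y=a$, we get $D_-F(t;1)<0$ and $D_-F(t;-1)<0$ for all $t\in J$. This is impossible at a minimizer of $F$ on $J$. Hence the lemma holds for all triples for which its hypothesis is strict.

\textbf{Case-II:} $\max\{f(a),f(b)\}=f(z)$. Let $(a_0,b_0)$ be the component of $\{t\in(a,b)\mid\varphi(t)>0\}$ that contains $z$. Then $\varphi(a_0)=\varphi(b_0)=0$. By Case-I and continuity, $f\leq0$ on $[a_0,b_0]$. Since $\varphi$ is not convex there, (P2) shows that the open set
\[
N=\{t\in(a_0,b_0)\mid f(t)<0\}
\]
is nonempty. Put $a_1=\inf N$ and $b_1=\sup N$, so that $a_1<b_1$. We claim that
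\begin{equation}\label{eq:ends}
\varphi(a_1)\leq\frac{a_1-a_0}{b_1-a_0}\,\varphi(b_1),\qquad
\varphi(b_1)\leq\frac{b_0-b_1}{b_0-a_1}\,\varphi(a_1).
\end{equation}
The first inequality is trivial if $a_1=a_0$. Otherwise $f=0$ on $[a_0,a_1]$. For $y\in N$, (P1) and Lemma \ref{lem:int}, with $u=a_0$, $v=a_1$ and $h=0$, give $\varphi(a_1)\leq\frac{a_1-a_0}{y-a_0}\varphi(y)$, and we let $y\to b_1$. The second inequality is symmetric.

Both coefficients in \eqref{eq:ends} belong to $[0,1)$, and $\varphi(a_1),\varphi(b_1)\geq0$. Therefore $\varphi(a_1)=\varphi(b_1)=0$, which forces $a_1=a_0$ and $b_1=b_0$. We may thus let $s\to a_0$ and $t\to b_0$ with $s,t\in N$. Case-I gives $\varphi(z)\leq\ell_{s,t}(z)\to0$, a contradiction.
\end{proof}

We now prove the one-dimensional form of the main theorem. As in \cite{BN}, we move both endpoints of an interval through the levels of $f$. Here the level sets need not be intervals, so we do this only near a pair of points selected by minimization.

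\begin{proposition}\label{prop:1d}
Assume \textup{(P1)} and \textup{(P2)}. Then $F(z)\leq\max\{f(0),f(1)\}+\ell_{0,1}(z)$ for all $z\in(0,1)$.
\end{proposition}

\begin{proof}
Fix $z\in(0,1)$ and $\varepsilon>0$. For $(a,b)\in[0,z]\times[z,1]$, define
\[
h(a,b)=\max\{f(a),f(b)\},\qquad
\Psi(a,b)=h(a,b)+\varepsilon|h(a,b)-f(z)|+\ell_{a,b}(z),
\]
where $\ell_{z,z}(z):=\varphi(z)$. The number $\ell_{a,b}(z)$ is a convex combination of $\varphi(a)$ and $\varphi(b)$, so $\Psi$ is continuous, also at $(z,z)$. It suffices to prove that $\min\Psi\geq F(z)$, for we can then let $\varepsilon\downarrow0$ in $\Psi(0,1)\geq F(z)$.

Suppose that $\min\Psi<F(z)$. Among the minimizers of $\Psi$, choose a pair $(a,b)$ for which $b-a$ is smallest. If $a=z$ or $b=z$, then $h(a,b)\geq f(z)$ and $\ell_{a,b}(z)=\varphi(z)$, whence $\Psi(a,b)\geq F(z)$. Thus $a<z<b$. Lemma \ref{lem:contact} shows in the same way that $h(a,b)\neq f(z)$. We normalize so that
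\[
h(a,b)=0,\qquad\varphi(a)=\varphi(b)=0,
\]
which changes $\Psi$ only by a constant.

We claim that $f$ has no zero strictly between $a$ and $b$. We know that $f(z)\neq0$. If $f(t)=0$ and $a<t<z$, then $\varphi(t)\leq0$ by Lemma \ref{lem:contact}. Hence $h(t,b)=0$ and $\ell_{t,b}(z)\leq0$, so $(t,b)$ is a minimizer with $b-t<b-a$, which is impossible. The case $z<t<b$ is symmetric. Two cases remain.

\textbf{Case-I:} $f>0$ on $(a,b)$. Then $f(a)=f(b)=0$. For $0<\delta<f(z)$, let $u$ be the smallest and $v$ the largest point of $[a,b]$ at which $f=\delta$. We have $a<u<z<v<b$, and $u\to a$, $v\to b$ as $\delta\downarrow0$. On $(a,u)$ we have $f(b)<f\leq\delta$. Hence (P1) and Lemma \ref{lem:int}, applied from $a$ to $u$ with $y=b$, give
\[
\delta+\varphi(u)=F(u)\leq\frac{u-a}{b-a}\,\delta=o(\delta).
\]
Similarly, $\delta+\varphi(v)\leq o(\delta)$. Therefore $\ell_{u,v}(z)\leq-\delta+o(\delta)$. Since $h(u,v)=\delta$, we obtain
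\[
\Psi(u,v)-\Psi(a,b)=\delta-\varepsilon\delta+\ell_{u,v}(z)\leq-\varepsilon\delta+o(\delta).
\]

\textbf{Case-II:} $f<0$ on $(a,b)$. For $0<\delta<-f(z)$, let $u$ be the smallest and $v$ the largest point of $[a,b]$ at which $f\leq-\delta$. We have $a\leq u<z<v\leq b$, and again $u\to a$, $v\to b$ as $\delta\downarrow0$. At least one of $f(a)$ and $f(b)$ is zero, so $h(u,v)=-\delta$. We claim that
\begin{equation}\label{eq:coupled}
\varphi(u)\leq\delta+\frac{u-a}{v-a}\,\varphi(v),\qquad
\varphi(v)\leq\delta+\frac{b-v}{b-u}\,\varphi(u).
\end{equation}
The first inequality is trivial if $u=a$. Otherwise $f(u)=-\delta$, and $f(v)\leq-\delta<f\leq0$ on $(a,u)$. Since $F(a)\leq0$, the inequality follows from (P1) and Lemma \ref{lem:int}, applied from $a$ to $u$ with $y=v$ and $h=0$. The second inequality is symmetric.

Both coefficients in \eqref{eq:coupled} are nonnegative and tend to zero. Hence $m=\max\{\varphi(u),\varphi(v),0\}$ satisfies $m\leq\delta+o(1)m$, and so $\ell_{u,v}(z)\leq m\leq\delta+o(\delta)$. Consequently,
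\[
\Psi(u,v)-\Psi(a,b)=-\delta-\varepsilon\delta+\ell_{u,v}(z)\leq-\varepsilon\delta+o(\delta).
\]

In both cases $\Psi(u,v)<\Psi(a,b)$ for small $\delta$. This contradiction completes the proof.
\end{proof}

\subsection{First-order conditions}

The following theorem is our main result.

\begin{theorem}\label{thm:main}
Let $f,\varphi:C\to\mathbb R$ be continuous on segments, and let $F=f+\varphi$. The following statements are equivalent.
\begin{enumerate}
\item[(a)] The function $f$ is $\varphi$-quasi-convex on $C$.
\item[(b)] For all $x,y\in C$,
\[
f(y)\leq f(x)\ \Longrightarrow\ D_-F(x;y-x)\leq\varphi(y)-\varphi(x).
\]
\item[(c)] Properties \textup{(P1)} and \textup{(P2)} hold on $C$.
\end{enumerate}
If $X$ is an Asplund space, $C$ is open, and $f$ and $\varphi$ are continuous, then they are also equivalent to the following statement.
\begin{enumerate}
\item[(d)] For all $x,y\in C$ and $\xi\in\widehat\partial F(x)$,
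\[
f(y)\leq f(x)\ \Longrightarrow\ \langle\xi,y-x\rangle\leq\varphi(y)-\varphi(x).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a)$\Rightarrow$(b). If $f(y)\leq f(x)$, then \eqref{eq:def} reads $F(z_\lambda)\leq F(x)+\lambda(\varphi(y)-\varphi(x))$. Divide by $\lambda$ and let $\lambda\downarrow0$.

(b)$\Rightarrow$(c). Property (P1) is clear. If $f\equiv h$ on $[x,y]$, then Lemma \ref{lem:int}, applied on this segment, gives $\varphi(z_\theta)\leq(1-\theta)\varphi(x)+\theta\varphi(y)$. The same holds on all subsegments, which proves (P2).

(c)$\Rightarrow$(a). Apply Proposition \ref{prop:1d} to $t\mapsto f(z_t)$ and $t\mapsto\varphi(z_t)$.

(b)$\Rightarrow$(d). This follows from $\langle\xi,y-x\rangle\leq D_-F(x;y-x)$.

(d)$\Rightarrow$(c). Let $f(y)<f(x)$, and let $t\in(0,1)$ be so small that $f>f(y)$ on $[x,z_t]$. Apply Lemma \ref{lem:mvt} with $u=x$ and $v=z_t$. For large $k$ we have $f(y)<f(x_k)$, so (d) and \eqref{eq:mvt} give
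\[
\frac{F(z_t)-F(x)}{t}\leq\big(\varphi(y)-\varphi(c)\big)\frac{\|y-x\|}{\|y-c\|}
\]
for some $c\in[x,z_t)$. Letting $t\downarrow0$, we obtain (P1).

For (P2) we apply the mean value theorem twice, a device used in \cite{ACL}. Suppose that (P2) fails. Statement (d) is unaffected by adding a constant to $f$ and a continuous affine function to $\varphi$. We may therefore assume that, on some segment $[a,b]\subset C$,
\[
f\equiv0,\qquad\varphi(a)=\varphi(b)=0,\qquad\max_{[a,b]}\varphi=2m>0 .
\]
For $n\geq1$ and $0\leq j\leq n$, let $p_j$ and $q_j$ be the points of $[a,b]$ closest to $a$ and to $b$, respectively, at which $\varphi=jm/n$. They lie on the segment in the order $p_0,\dots,p_n,q_n,\dots,q_0$. The positive numbers $d=\|p_n-q_n\|$ and $\sigma=m/\|b-a\|$ do not depend on $n$.

For some $j<n$, the lengths of $[p_j,p_{j+1}]$ and $[q_j,q_{j+1}]$ add up to at most $\|b-a\|/n$. Hence the average slope of $F$ from $p_j$ to $p_{j+1}$, and from $q_j$ to $q_{j+1}$, is at least $\sigma$. Since $\varphi(p_j)=\varphi(q_j)$ and $\varphi$ is uniformly continuous on $[a,b]$, we can take $n$ so large that the oscillation of $\varphi$ on the union of these two segments is less than $\sigma d/4$.

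Lemma \ref{lem:mvt} and \eqref{eq:mvt} provide $x_k\to c\in[p_j,p_{j+1})$ and $\xi_k\in\widehat\partial F(x_k)$ with $\liminf\langle\xi_k,q_j-x_k\rangle\geq\sigma\|q_j-c\|$. For large $k$, let $r_k$ be the point of $[q_j,x_k]$ at distance $\|q_{j+1}-q_j\|$ from $q_j$. Then $r_k\to q_{j+1}$. By continuity and compactness, we can fix $k$ such that $x=x_k$, $\xi=\xi_k$ and $r=r_k$ satisfy
\begin{gather*}
\langle\xi,q_j-x\rangle>\frac\sigma2\|q_j-x\|,\qquad F(r)-F(q_j)>\frac\sigma2\|r-q_j\|,\\
\|w-x\|>\frac d2\quad\text{and}\quad|\varphi(w)-\varphi(x)|<\frac{\sigma d}{4}\qquad\text{for all } w\in[q_j,r].
\end{gather*}
Now apply Lemma \ref{lem:mvt} with $u=q_j$ and $v=r$, and use \eqref{eq:mvt} with $y=x$. We get $y_i\to w\in[q_j,r)$ and $\eta_i\in\widehat\partial F(y_i)$ with $\liminf\langle\eta_i,x-y_i\rangle>\sigma d/4$. As $w-x$ is a positive multiple of $q_j-x$, we also have $\langle\xi,w-x\rangle>\sigma d/4$. Thus, for large $i$,
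\[
\min\{\langle\xi,y_i-x\rangle,\langle\eta_i,x-y_i\rangle\}>|\varphi(y_i)-\varphi(x)|.
\]
This contradicts (d), whether $f(y_i)\leq f(x)$ or $f(x)\leq f(y_i)$.
\end{proof}

\begin{remark}\label{rem:sharp}
\begin{enumerate}
\item For differentiable $f$ and $\varphi$, condition (b) becomes
\begin{equation}\label{eq:breg}
f(y)\leq f(x)\ \Longrightarrow\ \langle\nabla f(x),y-x\rangle\leq\varphi(y)-\varphi(x)-\langle\nabla\varphi(x),y-x\rangle .
\end{equation}
\item The error term obtained from (b) cannot be lowered for any $\varphi$, $x$, $y$ and $\lambda$. Indeed, let $\ell$ be an affine function that agrees with $\varphi$ at $x$ and $y$. Then $f=\ell-\varphi$ satisfies (b) and gives equality in \eqref{eq:def}.
\end{enumerate}
\end{remark}

In the next example the Jensen gap takes both signs on a single line.

\begin{example}
Let $C=\mathbb R$, $\varphi(t)=\sin t$ and $g(t)=3t+\int_0^t\sin(s^2)\,ds$. Since $g'\geq2$, the inequality $g(y)\leq g(x)$ implies $g'(x)(y-x)\leq-2|y-x|$. Thus $g$ satisfies \eqref{eq:breg} and is $\varphi$-quasi-convex. By Remark \ref{rem:basic}, so is $f=\max\{-\varphi,g\}$. We have $f(t)=-\sin t$ for $t\leq0$, so $f$ is not quasi-convex. We have $f=g$ on $[0,\infty)$, where $g''$ is unbounded below, so $f$ is not weakly convex and $f+\varphi$ is not convex.
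\end{example}

We can now answer the question posed in \cite{DR}.

\begin{corollary}\label{cor:rho}
Let $\rho>0$, and let $f:C\to\mathbb R$ be continuous on segments. The following statements are equivalent.
\begin{enumerate}
\item[(i)] The function $f$ is $\rho$-weakly quasi-convex on $C$.
\item[(ii)] We have $D_-f(x;y-x)\leq\frac\rho2\|y-x\|^2$ whenever $f(y)\leq f(x)$.
\item[(iii)] The same inequality holds whenever $f(y)<f(x)$.
\item[(iv)] If $x,y\in C$, $\lambda\in(0,1]$ and $f\geq f(x)$ on $(z_\lambda,y]$, then $f(z_\lambda)\leq f(y)+\frac\rho4(1-\lambda^2)\|y-x\|^2$.
\end{enumerate}
In particular, \eqref{eq:wqc} and \eqref{eq:foc} are equivalent for differentiable functions.
\end{corollary}

\begin{proof}
The implications (i)$\Rightarrow$(ii)$\Rightarrow$(iii) are immediate. For $x\neq y$, put $k=\frac\rho2\|y-x\|^2$, $g(t)=f(z_t)$ and $\varphi(t)=kt^2$.

If (iii) holds and $g(t)<g(s)$, then
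\[
D_-(g+\varphi)(s;t-s)\leq k(t-s)^2+2ks(t-s)=\varphi(t)-\varphi(s).
\]
This is (P1) for the pair $g,\varphi$, and (P2) holds because $\varphi$ is convex. Theorem \ref{thm:main} gives $g(\lambda)\leq\max\{g(0),g(1)\}+k\lambda(1-\lambda)$, which is (i).

Under (ii) and the premise of (iv), we have $D_-g(t;-1)\leq kt$ on $(\lambda,1]$. Applying Lemma \ref{lem:dini} from right to left to $g(t)+kt^2/2$, we obtain (iv). Finally, assume (iv) and let $f(x)<f(y)$. The premise of (iv) holds for $\lambda$ close to $1$. Dividing its conclusion by $1-\lambda$ and letting $\lambda\uparrow1$, we get $D_-f(y;x-y)\leq k$. This is (iii).
\end{proof}

\begin{remark}
The same reduction, with statement (b) of Theorem \ref{thm:main} in place of (c), shows that \eqref{eq:wqc} is equivalent to (ii) for $\rho\leq0$ as well. For $\rho<0$ the exact modulus is due to \cite{BN,MHSL}; in \cite{MHSL} the Dini derivative is taken in the direction pointing away from the lower point.
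\end{remark}

\subsection{Semicontinuous functions and weak quasi-monotonicity}

Let $\rho>0$. Statement (ii) of Corollary \ref{cor:rho} implies that
\begin{equation}\label{eq:qm}
\min\{D_-f(x;y-x),\,D_-f(y;x-y)\}\leq\frac\rho2\|y-x\|^2\qquad\text{for all } x,y\in C.
\end{equation}
For differentiable $f$, this says precisely that $\nabla f$ is $\rho$-weakly quasi-monotone in the sense of \cite[Definition 3.2]{DR}. We can weaken the hypotheses of Corollary \ref{cor:rho} either by relaxing continuity or by replacing (ii) with \eqref{eq:qm}. Both changes lead to the same optimal inequality.

\begin{theorem}\label{thm:lsc}
Let $f:C\to\mathbb R$ be lower semicontinuous on segments and satisfy \eqref{eq:qm}. Then, for all $x,y\in C$ and $\lambda\in(0,1)$,
\begin{equation}\label{eq:lsc}
f(z_\lambda)\leq\max\{f(x),f(y)\}+\frac\rho4\big(1-\min\{\lambda,1-\lambda\}^2\big)\|y-x\|^2 .
\end{equation}
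For each $\lambda$, the coefficient is optimal in each of the following two classes:
\begin{enumerate}
\item[(1)] lower semicontinuous functions satisfying statement \textup{(ii)} of Corollary \ref{cor:rho};
\item[(2)] continuously differentiable functions with a $\rho$-weakly quasi-monotone gradient.
\end{enumerate}
Moreover, class \textup{(1)} contains a function that is not weakly quasi-convex with any modulus.
\end{theorem}

\begin{proof}
Put $g(t)=f(z_t)$ and $k=\frac\rho2\|y-x\|^2$. By \eqref{eq:qm},
\[
\min\{D_-g(s;1),D_-g(t;-1)\}\leq k(t-s)\qquad\text{for } 0\leq s<t\leq1.
\]
If $D_-g(s;1)\leq k(1-s)$ for all $s\in[0,\lambda)$, then Lemma \ref{lem:dini}, applied to $g(s)+k(1-s)^2/2$, gives $g(\lambda)\leq g(0)+\frac k2(1-(1-\lambda)^2)$. Otherwise $D_-g(s;1)>k(1-s)$ for some $s\in[0,\lambda)$, and hence $D_-g(t;-1)\leq k(t-s)\leq kt$ for all $t\in(\lambda,1]$. The same lemma, applied from right to left, gives $g(\lambda)\leq g(1)+\frac k2(1-\lambda^2)$. This proves \eqref{eq:lsc}.

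For optimality, we may assume that $\lambda\leq1/2$. Take $x=0$, $y=1$ and $k=\rho/2$. For class (1), define on $C=(-\infty,\sqrt2)$ the lower semicontinuous function
\[
f_\lambda(t)=\begin{cases}-k,&t\leq0,\\ -\frac k2\max\{t,\lambda\}^2,&0<t<\sqrt2.\end{cases}
\]
Suppose that $f_\lambda(s)\leq f_\lambda(t)$. The derivative $D_-f_\lambda(t;s-t)$ can be positive only if $t>\lambda$ and $s\leq0$, and then it equals $kt(t-s)\leq k(t-s)^2$. Thus $f_\lambda$ belongs to class (1), and it gives equality in \eqref{eq:lsc}. The same verification applies to $f_0$. For $t\in(0,1)$ we have $f_0(t)-\max\{f_0(0),f_0(1)\}=\frac k2(1-t^2)$, which does not tend to zero as $t\downarrow0$. Hence $f_0$ is not weakly quasi-convex.

For class (2), let $0<\varepsilon<\lambda$. Choose $f\in C^1(\mathbb R)$ such that $f'$ vanishes on $(-\infty,0]\cup[\varepsilon,\lambda]$, is nonnegative on $[0,\varepsilon]$ with integral $k$, and equals $-k\min\{t-\varepsilon,(t-\lambda)/\varepsilon\}$ for $t\geq\lambda$. If $f'(s)>0>f'(t)$, then $s<\varepsilon$ and $-f'(t)\leq k(t-s)$. Hence \eqref{eq:qm} holds. Finally, $f(\lambda)-f(0)=k$, while $f(\lambda)-f(1)\to\frac k2(1-\lambda^2)$ as $\varepsilon\downarrow0$.
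\end{proof}

\begin{remark}
For $\lambda=1/2$, inequality \eqref{eq:lsc} is \eqref{eq:wqc} with modulus $3\rho/2$. Thus the constant $3/2$, which is removable for continuous functions, is the sharp midpoint constant for lower semicontinuous ones.
\end{remark}

Theorem \ref{thm:lsc} shows that weak quasi-monotonicity of the gradient yields no modulus depending on $\rho$ alone. A related gap for strong quasi-convexity was found in \cite{BN}. A lower bound on the curvature restores a converse. Recall that $f$ is $L$-weakly convex on $C\subset\mathbb R^n$ if $f+\frac L2\|\cdot\|^2$ is convex, the norm being Euclidean. This holds, for example, if $\nabla f$ is $L$-Lipschitz.

\begin{theorem}\label{thm:mono}
Let $C\subset\mathbb R^n$ be open and convex, and let $L\geq\rho>0$. Suppose that $f:C\to\mathbb R$ is differentiable and $L$-weakly convex, and that $\nabla f$ is $\rho$-weakly quasi-monotone. Then $f$ is weakly quasi-convex with modulus
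\[
\rho^*=\frac{2L}{1+\sqrt{2L/\rho-1}} .
\]
For all $L\geq\rho>0$, this modulus is the best possible.
\end{theorem}

\begin{proof}
Put $k=\rho/2$ and $\kappa=\sqrt{L/k-1}\geq1$. Then $L=k(1+\kappa^2)$ and $\rho^*/2=L/(1+\kappa)\geq k$. Let $x\neq y$ and $f(y)\leq f(x)$, and define
\[
u(t)=\frac{\langle\nabla f(z_t),y-x\rangle}{\|y-x\|^2},\qquad m=u(0).
\]
By Corollary \ref{cor:rho}, it suffices to prove that $m\leq L/(1+\kappa)$. We may assume that $m>k$.

The function $u(t)+Lt$ is nondecreasing, so $u(t)\geq m-Lt$. Since $\int_0^1u(t)\,dt\leq0$, it follows that $m\leq L/2$. Fix $t\in(m/L,1]$ and put $s_*=(m-kt)/(L-k)$, so that $0<s_*<t$. For $0\leq s<s_*$ we have $u(s)\geq m-Ls>k(t-s)$, and therefore $u(t)\geq-k(t-s)$ by \eqref{eq:qm}. Letting $s\uparrow s_*$, we get $u(t)\geq-(Lt-m)/\kappa^2$. Consequently,
\[
0\geq\int_0^{m/L}(m-Lt)\,dt-\frac1{\kappa^2}\int_{m/L}^1(Lt-m)\,dt=\frac{m^2}{2L}-\frac{(L-m)^2}{2L\kappa^2}.
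\]
Hence $\kappa m\leq L-m$, as required.

To see that $\rho^*$ is optimal, let $f(t)=-Lt^2/2$ for $t\leq0$ and $f(t)=-Lt^2/(2\kappa^2)$ for $t\geq0$. The derivative of $f$ is $L$-Lipschitz. If $s<t$ and $\mu=\min\{f'(s),-f'(t)\}>0$, then $s\leq-\mu/L$ and $t\geq\mu\kappa^2/L$, so $\mu\leq k(t-s)$. Thus \eqref{eq:qm} holds. On the other hand, $f(-1)=f(\kappa)$ and $f'(-1)=L$. By \eqref{eq:foc}, every modulus of weak quasi-convexity of $f$ is at least $2L/(1+\kappa)$.
\end{proof}

\section{Further error terms and examples}\label{sec:4}

Another way to generalize \eqref{eq:wqc} is to use a symmetric error bifunction $e:C\times C\to[0,\infty)$; compare \cite{AL}. The inequality
\begin{equation}\label{eq:e}
f(z_\lambda)\leq\max\{f(x),f(y)\}+\lambda(1-\lambda)e(x,y)
\end{equation}
always implies the first-order condition
\begin{equation}\label{eq:efoc}
f(y)\leq f(x)\ \Longrightarrow\ D^+f(x;y-x)\leq e(x,y).
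\end{equation}
In contrast with Theorem \ref{thm:main}, the converse may fail. It holds exactly when $e(x,y)/\|y-x\|^2$ does not increase as a segment shrinks about its midpoint. In the sufficiency part we compare each point with its mirror image, an idea which also appears in the proof of \cite[Lemma 3.1]{MHSL}.

\begin{theorem}\label{thm:bif}
Let $C\subset\mathbb R^n$ be open and convex. Let $e:C\times C\to[0,\infty)$ be symmetric, and suppose that it is positive and differentiable off the diagonal. The following statements are equivalent.
\begin{enumerate}
\item[(a)] On every convex subset of $C$, every function that is continuous on segments and satisfies \eqref{eq:efoc} also satisfies \eqref{eq:e}.
\item[(b)] For all distinct $x,y\in C$ and all $s\in[0,1/2)$, we have $e(z_s,z_{1-s})\leq(1-2s)^2e(x,y)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(b)$\Rightarrow$(a). Fix $x\neq y$ and put $G(s)=\max\{f(z_s),f(z_{1-s})\}$. Let $s\in[0,1/2)$, and note that $z_{1-s}-z_s=(1-2s)(y-x)$. If $f(z_s)=G(s)$, then \eqref{eq:efoc} bounds the upper right derivative of $t\mapsto f(z_t)$ at $s$ by $e(z_s,z_{1-s})/(1-2s)$. The same is true of $t\mapsto f(z_{1-t})$ if $f(z_{1-s})=G(s)$. By continuity, a term that does not attain the maximum at $s$ does not affect $G$ near $s$. Thus
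\begin{equation}\label{eq:G}
D^+G(s;1)\leq\frac{e(z_s,z_{1-s})}{1-2s}.
\end{equation}
By (b) and Lemma \ref{lem:dini}, $G(s)-s(1-s)e(x,y)\leq G(0)$ on $[0,1/2]$. This is \eqref{eq:e} for $\lambda=s$ and $\lambda=1-s$.

(a)$\Rightarrow$(b). If (b) fails, then for some $x\neq y$ the function $s\mapsto e(z_s,z_{1-s})/(1-2s)^2$ has a positive derivative at some point of $(0,1/2)$. Passing to a concentric subsegment, we may assume that this derivative is positive at $s=0$. Identify $[x,y]$ with $[0,1]$ and, for small $s,t\geq0$, write
\[
A(s,t):=\frac{e(s,1-t)}{1-s-t}=A_0-\alpha s-\beta t+o(s+t).
\]
Then $A_0=e(0,1)>0$ and $\alpha+\beta<2A_0$. Interchanging $x$ and $y$ if necessary, we may assume that $\alpha\leq\beta$, and then $\alpha+\beta^+<2A_0$. Choose $\mu>1$ and $c>0$ such that $\alpha+\mu\beta^+<c<2A_0$. Put $P(s)=A_0s-cs^2/2$ and
\[
f(s)=\min\{P(s),\,A_0(1-s)/\mu,\,\delta\},\qquad s\in[0,1].
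\]
For small $\delta>0$, the function $f$ equals $P$ and increases on an interval $[0,s_\delta]$, equals $\delta$ on $[s_\delta,1-t_\delta]$, and decreases linearly on $[1-t_\delta,1]$. Here $s_\delta,t_\delta\to0$ as $\delta\downarrow0$.

Since $e\geq0$, condition \eqref{eq:efoc} needs to be checked only when the derivative is positive. This happens only for pairs $s$, $1-t$ with $s<s_\delta$ and $t<t_\delta$. If $f(1-t)\leq f(s)$, then $t\leq\mu s$, and for small $\delta$ we have
\[
A(s,t)\geq A_0-(\alpha+\mu\beta^+)s+o(s)\geq A_0-cs=P'(s),
\]
as required. If $f(s)\leq f(1-t)$, we need $A(s,t)\geq A_0/\mu$, which also holds for small $\delta$. Thus $f$ satisfies \eqref{eq:efoc}. However, $f(0)=f(1)=0$ and $f(s)=P(s)>s(1-s)A_0$ for $0<s\leq s_\delta$, so \eqref{eq:e} fails.
\end{proof}

For $e(x,y)=\frac\rho2\|y-x\|^2$, the first half of this proof gives a second, short proof that \eqref{eq:foc} implies \eqref{eq:wqc}. For other powers it gives the exact loss.

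\begin{corollary}
Let $e(x,y)=k\|y-x\|^p$, where $k>0$ and $p\geq1$. If $f:C\to\mathbb R$ is continuous on segments and satisfies \eqref{eq:efoc}, then
\begin{equation}\label{eq:power}
f(z_\lambda)\leq\max\{f(x),f(y)\}+\frac{1-|1-2\lambda|^p}{2p}\,e(x,y),
\end{equation}
and this bound is sharp for every $\lambda$. In particular, \eqref{eq:e} holds with $e$ multiplied by $\max\{1,2/p\}$, and this factor is optimal.
\end{corollary}

\begin{proof}
The proof of \eqref{eq:G} uses no property of $e$ other than symmetry. Hence $D^+G(s;1)\leq(1-2s)^{p-1}e(x,y)$, and Lemma \ref{lem:dini} gives \eqref{eq:power}.

Now let $f(t)=-\frac{k}{2p}|2t|^p$ on $\mathbb R$. If $f(y)\leq f(x)$ and $D^+f(x;y-x)>0$, then $xy<0$ and $|y|\geq|x|$, so that $|f'(x)|=k|2x|^{p-1}\leq k|y-x|^{p-1}$. Thus \eqref{eq:efoc} holds. For $x=-1/2$ and $y=1/2$ we have equality in \eqref{eq:power}. Finally, with $r=|1-2\lambda|$, the ratio of the coefficient in \eqref{eq:power} to $\lambda(1-\lambda)$ is $\frac2p\cdot\frac{1-r^p}{1-r^2}$. Its supremum over $r\in[0,1)$ is $\max\{1,2/p\}$.
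\end{proof}

\section{Optimization consequences}\label{sec:5}

A stationary point of a nonconvex proximal subproblem has, in general, no global optimality property. Because Theorem \ref{thm:main} loses nothing in the modulus, it identifies exactly when such points solve the associated constrained problems.

\begin{proposition}
Let $C$ be an open convex subset of a real Hilbert space $H$, let $f:C\to\mathbb R$ be continuous, and let $\rho>0$. Then $f$ is $\rho$-weakly quasi-convex if and only if, for every $w\in H$, every point $x\in C$ satisfying
\[
0\in\widehat\partial\Big(f+\frac\rho2\|\cdot-w\|^2\Big)(x)
\]
is a global minimizer of $\|\cdot-w\|$ over the level set $L(f,f(x))$.
\end{proposition}

\begin{proof}
Take $\varphi=\frac\rho2\|\cdot\|^2$ and $\xi=\rho w$. The stationarity condition means that $\xi\in\widehat\partial F(x)$. The inequality $\langle\xi,y-x\rangle\leq\varphi(y)-\varphi(x)$ is equivalent to $\|x-w\|\leq\|y-w\|$. The assertion is therefore the equivalence of (a) and (d) in Theorem \ref{thm:main}.
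\end{proof}

\section{Conclusion}\label{sec:6}

For continuous functions, the first-order condition characterizes weak quasi-convexity with the same modulus, and this remains true when the squared norm is replaced by any continuous reference function. A loss does occur for lower semicontinuous functions, under weak quasi-monotonicity alone, and for power errors of order $1\leq p<2$. In each of these cases we have determined its exact size. We have not considered second-order conditions, for which \cite{DR} shows that the pointwise Hessian inequality is not sufficient.

\end{document}
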